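# Adaptive Voter Priming Campaigns: Convergence with Three Parties, Undecidability with Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Parties campaign by *priming*: they spend money to raise the salience of issues that favor them. We ask whether parties that adapt their spending to the polls ever reach an equilibrium. We use the linear model of Shaki, Aumann and Kraus, let salience fade over time, and let each party invest in the issues with the best marginal return. The answer changes between three and four parties.

With at most three parties, vote shares always approach the set of Nash equilibrium outcomes, provided that polling errors vanish and permanent ties are broken consistently. This holds for any number of issues and outside spenders, and for all analytic pseudo-concave objectives, including vote share and a logit probability of winning. With four parties, the lead can rotate forever, robustly to small errors. Moreover, for four vote-share maximizers and a fixed number of issues, it is undecidable whether the shares converge and whether a given party eventually stays first. Undecidability holds for exact play and for errors that decay at a sufficiently fast exponential rate.

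## 1 Introduction

Campaigns often work by changing which issues voters care about. Shaki, Aumann and Kraus (2025) model this as a game in which candidates divide their budgets among issues. They show that a pure equilibrium always exists when parties maximize vote share, and they propose equilibrium as a basis for predicting campaigns.

A real party does not commit its whole budget at once with correct beliefs about its rivals. It reads the polls, promotes the issue that currently helps it most, and reconsiders when the polls move. Equilibrium is a convincing prediction if this process leads to it. If it does not, one may still hope to compute the long-run outcome some other way. We determine exactly how many parties it takes for each of these hopes to fail.

### 1.1 Summary of Results

Table 1 lists the results. The *error* of a campaign, defined in Section 2, covers inaccurate polls and delayed reactions.

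With at most three candidates, adaptation leads to the equilibrium outcomes of the one-shot game, and small persistent errors lead close to them. No genericity is needed, beyond a fixed choice among issues that a player always finds equally good.

With four parties, no algorithm predicts the long run. Our construction simulates a universal Turing machine, with the input encoded in the voters' opinions. The campaign settles if the machine halts. Otherwise every party takes the lead infinitely often.

| candidates | setting | long-run behavior |
|---|---|---|
| at most 3 | regular objectives, consistent ties, vanishing error | approaches the equilibrium outcomes (Theorem 1) |
| at most 3 | generic parliamentary, vanishing error | converges to one equilibrium outcome (Corollary 1) |
| 4 | parliamentary or logit presidential, small error | can cycle forever (Theorem 2) |
| 4 | parliamentary, zero or rapidly vanishing error | undecidable (Theorem 3, Corollary 2) |

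**Table 1: Summary of results.**

The main arguments appear in the body. The remaining proofs are in the appendix.

### 1.2 Related Work

Lu et al. (2019) and Estornell et al. (2020) study a single manipulator of issue salience. Denter (2020) studies two competing candidates, and Shaki et al. (2025) allow any number. For two parties, the latter give an algorithm that reaches equilibrium through a carefully ordered sequence of better responses. They give no convergence result for more parties. Kollman, Miller and Page (1992) simulate parties that adapt their positions rather than salience.

Our positive result uses area contraction in the plane, the idea behind the Bendixson–Dulac criterion. Corchón and Mas-Colell (1996) and Benaïm and Hirsch (1999) applied this idea to smooth two-player dynamics. Berger (2005) proved a planar convergence theorem for fictitious play in nondegenerate $2\times n$ games. Our dynamics have any number of players, are discontinuous, and may oscillate rapidly along the discontinuities. We show that pseudo-concavity prevents the discontinuities from creating area.

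Our four-party cycle is a variant of the hexagonal cycles of Glass and Pasternack (1978) and Jordan (1993). Encoding a tape by two real numbers follows Moore (1990) and Koiran, Cosnard and Garzon (1994). Asarin, Maler and Pnueli (1995) showed that reachability for piecewise-constant flows is decidable in dimension two and undecidable in dimension three. They can choose the regions and their velocities freely. Here each party reacts only to its own share, the parties' effects add, and every switch must be optimal. Most of our work goes into meeting these constraints.

For replicator dynamics, Andrade, Frongillo and Piliouras (2023) proved Turing completeness in a very large matrix game, and Hirota (2026) obtained noncomputable basin probabilities. For priming, we locate the smallest number of parties at which undecidability occurs, and prove convergence below it.

## 2 Model

The one-shot game is that of Shaki et al. (2025). There are finite sets $V$ of voters, $C$ of candidates (parties), and $I$ of issues. Voter $v$ has quality scores $q_i^v(c)\ge0$ with $\sum_c q_i^v(c)\le1$, and baseline saliences $\bar s_i^v\ge 0$ that sum to one. A total investment $w_i$ raises the salience of issue $i$ to $\bar s_i^v+\rho_iw_i$, where $\rho_i\ge0$. The voter supports $c$ with probability equal to the salience-weighted average of the scores $q^v_i(c)$.

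Each *player* $j$ divides a budget $W^j>0$ into investments $w^j_i\ge 0$. Put $w_i=\sum_jw_i^j$ and $W^*=\sum_jW^j$. An issue $0$ with $\rho_0=0$ represents unspent money. The players are normally the candidates, but Theorem 1 allows any finite set of players.

For $a\in\mathbb R^C$, let $a^*$ be the sum of its coordinates. Define the baseline vector $B$ and the *rank vectors* $Q_i$ by
$$B^c=\sum_{v,i}q_i^v(c)\bar s_i^v,\qquad Q_i^c=\frac{B^c}{W^*}+\rho_i\sum_vq_i^v(c).$$
We assume $B\neq0$. All voters have the same total salience, so the vector of vote shares is
$$r(w)=\frac{Qw}{(Qw)^*},\qquad\text{where } Qw=\sum_iw_iQ_i .$$
It lies in the probability simplex $\Delta$ inside $\Pi=\{r:r^*=1\}$.

Player $j$ maximizes an objective $u^j(r)$. An objective is *regular* if it is real-analytic on $\mathbb R^C$ and pseudo-concave:
$$\nabla u(r)\cdot(r'-r)\le0\ \Longrightarrow\ u(r')\le u(r).$$

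**Parliamentary Elections.** The players are the parties, and $u^c(r)=r_c$.

**Presidential Elections.** We use the logit probability of winning, $u^c(r)=e^{\kappa r_c}/\sum_{c'}e^{\kappa r_{c'}}$, with $\kappa>0$. It is log-concave and hence regular. As $\kappa\to\infty$, it tends to the victory indicator of Shaki et al.

Let $\mathcal E$ be the set of *equilibrium outcomes*, that is, the vectors $r(w)$ for which $w$ is a pure Nash equilibrium.

**Adaptive Campaigns.** A *campaign* is a piecewise constant investment profile $w(t)$, $t\ge0$, with finitely many changes in each bounded interval. Salience starts at its baseline and relaxes toward its one-shot value:
$$\dot s_i^v=\bar s_i^v+\rho_iw_i(t)-s_i^v .$$

### 2.1 Simplifications

Put $P^c(t)=\sum_{v,i}q_i^v(c)s_i^v(t)$. Then $\dot P=Qw-P$ and $P(0)=B$. The shares $r=P/P^*$ obey
$$\dot r=\frac1{P^*}\sum_iw_i\,d_i(r),\qquad\text{where } d_i(r)=Q_i-Q_i^*\,r. \tag{1}$$
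The factor $P^*$ stays between two positive constants. While $w$ is constant, $r$ moves straight toward $r(w)$, so the path of the shares is polygonal.

**Definition 2.1.** Issue $i$ is *optimal* for $j$ at $r\in\Pi$ if it maximizes $\nabla u^j(r)\cdot d_i(r)$. A campaign has *error at most* $\varepsilon$ at time $t$ if each issue in which a player then invests is optimal for that player at some point within $\varepsilon$ of $r(t)$.

In the parliamentary setting, party $c$ maximizes $Q_i^c-r_cQ_i^*$. The only current information it needs is its own poll number.

**Definition 2.2.** Two issues $i\neq k$ are *twins* for $j$ if $\nabla u^j\cdot(d_i-d_k)$ vanishes on all of $\Pi$. A campaign is *consistent* if no player uses both members of a pair of its twins during the campaign.

**Lemma 1.** *With regular objectives, a profile $w$ is a Nash equilibrium if and only if every player invests only in issues optimal for it at $r(w)$. Hence $r\in\mathcal E$ if and only if*
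$$0\in\sum_jW^j\operatorname{conv}\{d_i(r): i\text{ optimal for }j\text{ at }r\}.$$

*Proof.* We have $r=r(w)$ exactly when $\sum_iw_id_i(r)=0$. For any other profile $w'$,
$$r(w')-r=\frac{\sum_i(w_i'-w_i)\,d_i(r)}{(Qw')^*}. \tag{2}$$
If $j$ uses only optimal issues, each of its deviations gives $\nabla u^j(r)\cdot(r(w')-r)\le0$ and is unprofitable. Otherwise, moving a little money to an optimal issue is profitable. ∎

Suppose that investments are revised in rounds. Each of two natural rules has error $O(\ell)$ in a round of length $\ell$:

- *Poll response.* Invest in an issue that is optimal at the start of the round.
- *Round equilibrium.* Play a pure equilibrium of the game whose payoffs are the objectives at the end of the round. As in Lemma 1, only issues optimal at the end of the round are then used.

## 3 Up to Three Candidates

**Theorem 1.** *Let $|C|\le3$ and let all objectives be regular.*

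1. *For every $\delta>0$ there is $\varepsilon>0$ such that every consistent campaign whose error is eventually at most $\varepsilon$ eventually stays within $\delta$ of $\mathcal E$.*
2. *In a consistent campaign whose error tends to zero, $\operatorname{dist}(r(t),\mathcal E)\to0$. If also $\mathcal E$ is finite, then $r(t)$ converges, and every limit point of the average profile $\int_0^te^{s-t}w(s)\,ds$ is a Nash equilibrium.*

By adding candidates with no support, we may assume that $\Pi$ is a plane. For each player, fix a *menu* containing one issue from each class of twins. There are finitely many choices of menus, so it suffices to treat campaigns that use only these issues.

Let $\Sigma$ be the union of the zero sets of the functions $\nabla u^j\cdot(d_i-d_k)$, for distinct $i,k$ in the menu of $j$. These functions are analytic and not identically zero. We use the standard structure of such sets (see Bierstone and Milman 1988). Within a large disc, $\Sigma$ consists of a finite set $S$ and finitely many disjoint open arcs with endpoints in $S$. Each arc is the graph of an analytic function over an interval of a coordinate axis.

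Outside $\Sigma$, each player has a unique optimal menu issue $i_j(r)$, and it is locally constant. Define
$$G(r)=\sum_jW^jd_{i_j(r)}(r).$$
This field contracts area:
$$\operatorname{div}G=-2\sum_jW^jQ^*_{i_j(r)}\le-2B^*<0. \tag{3}$$

The proof needs two lemmas. The first says that switching between issues never creates area.

**Lemma 2.** *Let $x$ lie on an arc of $\Sigma$ with unit normal $n$. Let $G^+$ and $G^-$ be the limits of $G$ at $x$ from the side of $n$ and from the opposite side. If $w$ uses only menu issues optimal at $x$, then*
$$G^+\cdot n\ \le\ \sum_iw_id_i(x)\cdot n\ \le\ G^-\cdot n .$$

*Proof.* Fix a player with objective $u$. Let $k$ be its optimal issue on the positive side, and let $i\ne k$ be a menu issue optimal at $x$. Put $b=d_k(x)-d_i(x)$. Both issues are optimal at $x$, so $\nabla u(x)\cdot b=0$.

Suppose $b\cdot n>0$. For small $t>0$, the point $y=x+tb$ is on the positive side, and
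$$d_k(y)-d_i(y)=\bigl(1-t(Q_k^*-Q_i^*)\bigr)b$$
is a positive multiple of $b$. Since $k$ is strictly better at $y$, we get $\nabla u(y)\cdot b>0$. Thus $u(x+tb)>u(x)$ for small $t>0$, contradicting pseudo-concavity.

Hence $d_k(x)\cdot n\le d_i(x)\cdot n$. Summing over all investments gives the first inequality. The second is symmetric. ∎

The second lemma turns recurrence into a closed curve.

**Lemma 3.** *For each $p\in\Delta\setminus\mathcal E$ there is $A>0$ such that the following holds for all small $\varepsilon$. Suppose a campaign has error at most $\varepsilon$ from some time on, and has a limit point within $\varepsilon$ of $p$. Then there is an oriented simple closed polygon $\Gamma\subset\Delta$ enclosing area at least $A$. Outside the $3\varepsilon$-disc around $p$, it consists of forward pieces of the share path after that time.*

We also use a consequence of the Jordan curve theorem, which we call the *single-crossing rule*. If $\Gamma$ crosses an arc transversally and in the same direction at every common point, then there is at most one common point. Indeed, consecutive crossings along the arc have opposite directions.

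*Proof of Theorem 1.* Fix $p\in\Delta\setminus\mathcal E$. We show that, for small $\varepsilon$, the polygon of Lemma 3 cannot exist. We choose small parameters in the order $\mu,\theta,h,\varepsilon$, independently of the campaign.

Let $D$ be the union of the open $\mu$-discs around the points of $S\cup\{p\}$. Choose $\mu$ so that their boundaries meet $\Sigma$ in finitely many points. In each arc, take a compact subarc $\alpha$ whose endpoints and complement in the arc lie in $D$. Let $e$ be the coordinate direction transverse to the graph $\alpha$, and orient its normal so that $n\cdot e>0$. For small $h$, the strips
$$\{x+te:x\in\alpha,\ |t|\le h\}$$
are disjoint, meet $\Sigma$ only in their central arcs, and have their ends in $D$.

Let $R$ be the interior of $\Gamma$. Obtain $R'$ by removing $D$ and the strips from $R$. For small $\mu$ and $h$, its area is at least $A/2$. By (3) and the divergence theorem,
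$$\text{the net inward flux of }G\text{ through }\partial R'\text{ is at least }B^*A. \tag{4}$$
We now bound this flux from above.

*The polygon.* Outside $D$ and the strips, the distance to $\Sigma$ is bounded below. For small $\varepsilon$, each player therefore uses exactly $i_j(r)$ there. So $\Gamma$ is tangent to $G$ and contributes no flux.

*The circles.* These contribute $O(\mu)$.

*The strips.* For $x\in\alpha$, put $a^\pm(x)=G^\pm\cdot n$, and let $\chi^\pm(x)$ indicate whether $x\pm he\in R\setminus D$. The two sides of the strip contribute
$$\int_\alpha(a^+\chi^+-a^-\chi^-)\,ds+O(h).$$
By Lemma 2, $a^+\le a^-$. Hence the integrand is at most $\max(a^+,-a^-,0)$. It can be positive only if the segment $[x-he,x+he]$ meets $\partial D$ or $\Gamma$. The points whose segment meets $\partial D$ have total length $o(1)$ as $h\to0$, and segments inside $D$ contribute nothing.

Let $\alpha_\theta$ be the compact set of $x\in\alpha\setminus D$ with $\max(a^+,-a^-)\ge\theta$. Near a point $x$, only issues optimal at $x$ can be optimal. By Lemma 2, for small $\varepsilon$, all edges of $\Gamma$ near a point of $\alpha_\theta$ therefore cross the translates of $\alpha$ in the same direction, at angles bounded away from zero.

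Cover $\alpha_\theta$ by finitely many subarcs near which this holds. By the single-crossing rule, $\Gamma$ meets each translate of such a subarc by $te$, $|t|\le h$, at most once. So $\Gamma$ has length $O(h)$ in these parts of the strip. It follows that the points of $\alpha_\theta$ whose segment meets $\Gamma$ have total length $O(h)$. The constant depends on $\mu$ and $\theta$, but not on $\Gamma$.

Altogether, the inward flux is at most
$$O(\mu)+\theta\sum_\alpha\operatorname{length}(\alpha)+o(1)\qquad(h\to0).$$
Choosing $\mu,\theta,h,\varepsilon$ in turn makes this smaller than $B^*A$, contradicting (4).

Thus each $p\in\Delta\setminus\mathcal E$ has a neighborhood containing no limit point of any sufficiently accurate campaign. Compactness of $\{p\in\Delta:\operatorname{dist}(p,\mathcal E)\ge\delta\}$ gives part 1, and hence the first claim of part 2.

The limit set of $r(t)$ is connected. If $\mathcal E$ is finite, it is therefore a single point $p$, and eventually only issues optimal at $p$ are used. Moreover,
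$$P(t)=e^{-t}B+Q\int_0^te^{s-t}w(s)\,ds .$$
So every limit point of the average profile has outcome $p$, and it is an equilibrium by Lemma 1. ∎

**Corollary 1.** *Consider a parliamentary election with at most three parties. Suppose no party is indifferent between two single-issue investments against a single-issue profile of the others. Then, in every campaign whose error tends to zero, the shares converge to an equilibrium outcome.*

This hypothesis excludes only a measure-zero set of rank matrices.

## 4 Four Candidates

### 4.1 Switching Systems

We first describe a class of flows that four parties can generate. Write vectors in $\mathbb R^4$ with coordinates $X,Y,Z,T$, the first three also being numbered $1,2,3$.

**Definition 4.1.** A *switching system* with parameter $\eta>0$ consists of step functions $f_1,f_2,f_3:\mathbb R\to\mathbb Q^4$, with finitely many rational thresholds and $|f_c^T|\le1/100$. The jump $J$ of $f_c$ at each threshold $\theta$ must satisfy
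$$J^T=-\eta,\qquad J^c=-\eta\theta. \tag{5}$$
With $F=(0,0,0,1)+f_1(x)+f_2(y)+f_3(z)$, the velocity at $(x,y,z)$ is
$$(F^X,F^Y,F^Z)-F^T\,(x,y,z).$$

The threshold planes are *walls*, and they divide space into *cells*. Within a cell, points move straight toward the *target* $(F^X,F^Y,F^Z)/F^T$. In an *$\varepsilon$-path*, each $f_c$ may be replaced by a convex combination of its values on steps within distance $\varepsilon$ of the current coordinate. A *path* is a $0$-path.

**Lemma 4.** *For every switching system and all small rational $\sigma>0$, there is a rational rank matrix $Q$ with the following property. Use the coordinates*
$$r=\tfrac14\bigl(1+\sigma x,\ 1+\sigma y,\ 1+\sigma z,\ 1-\sigma(x+y+z)\bigr).$$
*From any rational point of $(-20,20)^3$, one can compute a four-party parliamentary instance with unit budgets and ranks $Q$ that starts at that point. Within this cube, and up to a time change with rate between two positive constants, campaigns with small error $\varepsilon$ are $(4\varepsilon/\sigma)$-paths, and polygonal paths arise from campaigns with error zero.*

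Call a point *transversal* if, for each wall through it, the velocities of all adjacent cells cross that wall strictly in the same direction.

**Lemma 5.** *Suppose a path of finite duration contains only transversal points. For small $\varepsilon$, any two $\varepsilon$-paths that start near its initial point, at distance $d$ from each other, stay within $O(d+\varepsilon)$ of each other for that duration.*

In particular, such a path is unique. By transversality, the same bound applies to the points at which two $\varepsilon$-paths cross a wall. The constants are uniform over compact families of such paths.

### 4.2 Cycles

Consider the limiting system with $\eta=0$ given by
$$f_1^0=\operatorname{sgn}(x)(0,10,-2,0),\quad f_2^0=\operatorname{sgn}(y)(2,0,10,0),\quad f_3^0=\operatorname{sgn}(z)(-10,2,0,0).$$
It has the order-six symmetry $(x,y,z)\mapsto(-z,x,y)$. The target of the positive octant is $(-8,12,8)$. So the path from $(x,y,0)$, with $x,y>0$, reaches the next wall at $(0,\psi(x,y))$, where
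$$\psi(x,y)=\Bigl(\frac{12x+8y}{x+8},\ \frac{8x}{x+8}\Bigr).$$
The return map to the starting plane is $\psi^6$. The fixed point $(8,4)$ gives a closed hexagon with vertices
$$A_0=(8,4,0),\quad A_1=(0,8,4),\quad A_2=(-4,0,8),\quad A_{k+3}=-A_k .$$
The derivative of $\psi$ there is $\begin{pmatrix}1/4&1/2\\1/4&0\end{pmatrix}$, with eigenvalues $1/2$ and $-1/4$. Hence the hexagon is attracting, and its return map has Jacobian determinant $2^{-18}$.

A *lap* follows the hexagon once, within distance 1 in the maximum norm. During a lap, parties $1,2,3,4$ are strictly first near $A_0,A_1,A_2,A_3$, respectively. A lap also passes within distance 1 of $(-4,-6,-2)$. In the systems below, that neighborhood lies inside one cell and far from its target. By Lemma 1 it is at positive distance from $\mathcal E$.

**Theorem 2.** *In the parliamentary setting, and in the presidential setting for each $\kappa$, there are a four-party instance and $\varepsilon>0$ with the following property. In every campaign with error at most $\varepsilon$, each party is strictly first at arbitrarily late times, and the shares do not approach $\mathcal E$.*

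The proof perturbs the limiting system to a small positive $\eta$ and applies Lemmas 4 and 5.

### 4.3 Undecidability

Fix a Turing machine $\mathcal M$ with at most 100 states and 100 letters whose halting problem on finite inputs is undecidable. Small universal machines provide one (Minsky 1967).

**Theorem 3.** *There are a rational four-party rank matrix $Q$, a positive integer $\lambda$, and an algorithm with the following property. Given an input $\omega$ of $\mathcal M$, it outputs a rational parliamentary instance with unit budgets and ranks $Q$, and a rational $\varepsilon_\omega>0$. This instance has a campaign with error zero, whose share path is unique. In every campaign with error at most $\varepsilon_\omega e^{-\lambda t}$ at each time $t$:*

1. *If $\mathcal M$ halts on $\omega$, the shares converge to an equilibrium outcome in which party 1 is strictly first.*
2. *Otherwise, every party is strictly first at arbitrarily late times, and the shares do not approach $\mathcal E$.*

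We will make each lap perform one step of a computation.

**Encoding the Machine.** Each lap contracts area, so we use an encoding that grows by one symbol at every step. A *configuration* consists of a machine state $q$, a direction $d\in\{\mathsf L,\mathsf R\}$, and a left and a right stack, each ending in a bottom symbol $\bot$. The stack on side $d$ is the *front*, and the other is the *back*.

The *live* symbols are the letters and the triples $(q,d,a)$, where $q$ is non-halting and $a$ is a letter or $\bot$. A triple stands for the letter that $\mathcal M$ writes in state $q$ on reading $a$, with $\bot$ read as a blank. The *ghost* symbols are $*$ and a copy $\bar b$ of each live symbol $b$. There are fewer than $2^{16}$ symbols, which we number from zero.

The live symbols form the tape. The scanned cell is the top live symbol of the front stack, or a blank if there is none. For each non-halting $(q,d)$ and each top front symbol $b$ there is one *rule*:

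1. If $b$ is a ghost, pop it, and push $b$ and then $*$ on the back.
2. If $b$ is live and stands for $a$, let $\mathcal M$ enter state $q'$ and move in direction $d'$. Pop $b$, switch to $(q',d')$, and push $\bar b$ and then $(q,d,a)$ on the new back.
3. If $b=\bot$, switch to the pair $(q',d')$ prescribed for a blank. Pop nothing, and push $(q,d,\bot)$ on the new back.

Finitely many rules simulate each step of $\mathcal M$.

Given $0<\beta\le2^{-17}$, represent a stack $b_1,\dots,b_m$, listed from the top, by any of the numbers
$$\sum_{k=1}^m2b_k\beta^k+\beta^m\vartheta\in[0,1],\qquad \vartheta\in[0,1].$$
We call $\vartheta$ the *tail*. Assign distinct even integers $h_{q,d}$ to the pairs $(q,d)$, at least $2$ for halting states and at most $-2$ for the others. A *code* of a configuration with stack values $v_{\mathsf L},v_{\mathsf R}$ is
$$(h_{q,d},h_{q,d})+\begin{cases}(v_{\mathsf R},\,v_{\mathsf L})&d=\mathsf R,\\ (v_{\mathsf L},\,1-v_{\mathsf R})&d=\mathsf L.\end{cases}$$
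Its first coordinate is at least $2$ for halting configurations and at most $-1$ for all others.

An *elementary map* of the plane is a map
$$(x,y)\mapsto\frac{(x,\ y+s^\pm x)}{1+e^\pm x},$$
where $\pm$ is the sign of $x$ and $s^\pm,e^\pm$ are rational, or such a map with the coordinates exchanged. A *word of length $K$* is a composition $\tau_KH_K\cdots\tau_1H_1\tau_0$. Here the $H_k$ are elementary maps whose two types alternate in a fixed order, and the $\tau_k$ are rational translations.

**Lemma 6.** *There is $K$, depending only on $\mathcal M$, such that for each rational $\beta\in(0,2^{-17}]$ there is a map $\Phi$ of the plane with the following properties.*

1. *It sends every non-halting code to the code of the next configuration with the same tails.*
2. *Let $M,M'$ be rational projective maps fixing the origin, whose Jacobian determinants there are positive and have product $\beta$. Put $\Phi_\delta(v)=\delta\Phi(v/\delta)$. For small rational $\delta>0$, the map $M'^{-1}\Phi_\delta M^{-1}$ is a word of length $K$ on a fixed neighborhood of the origin. Its elementary maps do not depend on $\delta$, and its translations are proportional to $\delta$.*

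**Programming a Lap.** Put $L=14K+2$. We modify the limiting system as follows:
$$\begin{aligned}
f_1(x)&=f_1^0(x)+\mathbf 1_{x>8}\,(0,-4,-12,0)-\eta\sum_{(\theta,p)\in\Theta_1,\ \theta<x}(\theta,5,p,1),\\
f_2(y)&=f_2^0(y)-\eta\sum_{(\theta,p)\in\Theta_2,\ \theta<y}(6,\theta,p,1),\\
f_3(z)&=f_3^0(z)+(g(z),0,0)-\eta\sum_{\theta\in\Theta_3,\ \theta<z}(0,0,\theta,1),
\end{aligned}\tag{6}$$
where
$$\begin{aligned}
\Theta_1&=\{(0,0),(\tfrac{11}2,4),(\tfrac{13}2,12),(8,0)\},\\
\Theta_2&=\{(0,0),(\tfrac92,4),(\tfrac{11}2,12)\},\\
\Theta_3&=\{0,\ 1,1+\eta,\dots,1+L\eta,\ 2,\tfrac52,3\}.
\end{aligned}$$
The *control* $g(z)\in\mathbb Q^2$ is constant between thresholds and vanishes outside $[1,1+L\eta]\cup[2,3]$. For small rational $\eta$, this is a switching system for every control.

The cell $\{x>8,\ 0<y<\frac92,\ z<0\}$ contains its own target $(12,4,-4)+O(\eta)$. We call it the *sink*. By Lemma 1, its target is an equilibrium outcome, and party 1 is strictly first there.

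The next lemma is the main step. It says that the control can implement any word exactly.

**Lemma 7.** *For each $K$ and all small rational $\eta$, there are rational projective maps $M,M'$ fixing the origin, whose Jacobian determinants there are positive and have product at most $2^{-17}$, such that the following holds.*

*Fix the elementary maps of a word $\mathcal W$ of length $K$. There is a neighborhood $\mathcal U$ of the origin such that, whenever the translations of $\mathcal W$ are small enough, some control has this property. For every $v\in\mathcal U$ with $v_1<0$, the path from $A_0+(v,0)$ follows a lap through transversal points up to its last segment. That segment, prolonged past $x=8$ if necessary, meets $z=0$ at $A_0+(M'\mathcal WM(v),0)$.*

*Proof of Theorem 3.* Take $K$ from Lemma 6, and then $\eta,M,M'$ from Lemma 7. Let $\beta$ be the product of the two determinants, and take the corresponding $\Phi$. For small $\delta$, apply Lemma 7 to $\mathcal W=M'^{-1}\Phi_\delta M^{-1}$. Finally, obtain $Q$ from Lemma 4. None of these choices depends on $\omega$.

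Identify a code $v$ with the point $A_0+(\delta v,0)$. From a non-halting code $v$, the path follows a lap whose last segment aims at $\Phi(v)$. If $\Phi(v)$ is non-halting, the path arrives there transversally, with $x\le8-\delta$. If $\Phi(v)$ is halting, that point has $x\ge8+2\delta$. The path then crosses $x=8$ transversally while $z<0$, enters the sink, and converges to its target.

Start the instance at the initial code for $\omega$, with both tails equal to $1/2$. The preceding paragraph proves the theorem for error zero.

Now allow errors. The non-halting codes lie in finitely many closed rectangles, one for each rule, on which the same description of the paths holds. Lemma 5 therefore applies with uniform constants. Each lap takes at least some fixed time $t_0>0$. So lap number $n\ge0$, if it starts at a code, misses the next code by at most $C_0\varepsilon_\omega e^{-\lambda nt_0}$ in code coordinates, for a constant $C_0$.

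The stacks then have height at most $|\omega|+n+2$. The discrepancy thus amounts to changing each tail by at most
$$C_0\,\varepsilon_\omega\,e^{-\lambda nt_0}\,\beta^{-(|\omega|+n+2)} .$$
Choose $\lambda$ with $e^{-\lambda t_0}\le\beta/2$, and let $\varepsilon_\omega$ be a sufficiently small fixed rational multiple of $\beta^{|\omega|}$. These changes then sum to less than $1/2$. Since $\Phi$ preserves tails, induction shows that the tails remain in $[0,1]$ and every return codes the correct configuration.

If $\mathcal M$ does not halt, the campaign makes infinitely many laps. If it halts, the campaign reaches a fixed compact subset of the open sink. The sink is convex, so the segment from there to the target stays away from the walls, and small errors have no further effect. ∎

**Corollary 2.** *For rational four-party parliamentary instances with a fixed, sufficiently large number of issues, each of the following is undecidable: whether the shares converge, whether they approach $\mathcal E$, and whether party 1 eventually stays first. This holds for campaigns with error zero. It also holds for poll response and for round equilibrium when round $n$ has length $1/(\lambda(n+n_0))$ and $n_0$ is part of the input.*

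*Proof.* For error zero, apply Theorem 3. For the other two rules, the error during round $n\ge0$ is $O(1/(n+n_0))$, while $e^{-\lambda t}\ge n_0/(e(n+n_0))$. So Theorem 3 applies once $n_0$ exceeds a fixed multiple of $1/\varepsilon_\omega$. ∎

With three parties and consistent ties, these same rules and round lengths always approach $\mathcal E$, by Theorem 1. The threshold of four is therefore exact.

## 5 Conclusions and Discussion

With up to three parties, equilibrium analysis of priming needs little sophistication from the players. Reacting to increasingly accurate polls, with consistent ties, is enough. With four parties, parliamentary equilibria still exist and are computable (Shaki et al. 2025), but no algorithm can tell whether the campaign will approach one.

These results concern myopic parties and linear priming. Our presidential objective is smooth, and we make no claim about the discontinuous victory indicator. Cycling survives small constant errors, whereas our undecidability proof needs errors that shrink.

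Two questions remain. One is how hard prediction is with four parties and a fixed error level. The other is whether Theorem 1 survives diminishing returns to accumulated spending, under which the vote shares no longer determine the direction of the campaign.

## References

- Andrade, G. P.; Frongillo, R.; and Piliouras, G. 2023. No-regret learning in games is Turing complete. *EC*. arXiv:2202.11871.
- Asarin, E.; Maler, O.; and Pnueli, A. 1995. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science* 138.
- Benaïm, M.; and Hirsch, M. W. 1999. Mixed equilibria and dynamical systems arising from fictitious play in perturbed games. *Games and Economic Behavior* 29.
- Berger, U. 2005. Fictitious play in $2\times n$ games. *Journal of Economic Theory* 120.
- Bierstone, E.; and Milman, P. D. 1988. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS* 67.
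- Corchón, L. C.; and Mas-Colell, A. 1996. On the stability of best reply and gradient systems with applications to imperfectly competitive models. *Economics Letters* 51.
- Denter, P. 2020. Campaign contests. *European Economic Review* 127.
- Estornell, A.; Das, S.; Elkind, E.; and Vorobeychik, Y. 2020. Election control by manipulating issue significance. *UAI*.
- Glass, L.; and Pasternack, J. S. 1978. Stable oscillations in mathematical models of biological control systems. *Journal of Mathematical Biology* 6.
- Hirota, D. 2026. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944.
- Jordan, J. S. 1993. Three problems in learning mixed-strategy Nash equilibria. *Games and Economic Behavior* 5.
- Koiran, P.; Cosnard, M.; and Garzon, M. 1994. Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132.
- Kollman, K.; Miller, J. H.; and Page, S. E. 1992. Adaptive parties in spatial elections. *American Political Science Review* 86.
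- Lu, J.; Zhang, D. K.; Rabinovich, Z.; Obraztsova, S.; and Vorobeychik, Y. 2019. Manipulating elections by selecting issues. *AAMAS*.
- Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Moore, C. 1990. Unpredictability and undecidability in dynamical systems. *Physical Review Letters* 64.
- Shaki, J.; Aumann, Y.; and Kraus, S. 2025. Voter priming campaigns: Strategies, equilibria, and algorithms. *AAAI*.

## Appendix

### A.1 Proofs from Section 3

**Proof of Lemma 3.** By Lemma 1, the compact convex set displayed there does not contain zero at $p$. Near $p$, only issues optimal at $p$ can be optimal. So there are a unit vector $e$ and constants $b>0$ and $\gamma\in(0,\frac12)$ with the following property. For small $\varepsilon$, every campaign velocity $v$ within distance $b$ of $p$ satisfies $v\cdot e\ge2\gamma|v|$, and $|v|$ is bounded away from zero.

Choose a late time $t_1$ at which the shares are extremely close to the limit point. Let $y$ be the first later point of the path at distance $\varepsilon$ from $r(t_1)$. Choose a still later time $t_2$ with $r(t_2)$ again extremely close to the limit point. The vector $y-r(t_1)$ lies in the convex cone $v\cdot e\ge2\gamma|v|$. If the two approximations are close enough, the segment from $r(t_2)$ to $y$ lies within $3\varepsilon$ of $p$ and satisfies $v\cdot e\ge\gamma|v|$.

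This segment closes the path from $y$ to $r(t_2)$. Subdivide at all intersections to obtain a closed directed walk in a finite plane graph. Decompose the walk into directed cycles without repeated vertices, and take a cycle $\Gamma$ containing a piece of the closing segment. It is not a single edge traversed both ways, since all edges near $p$ increase the $e$-coordinate. So $\Gamma$ is a simple polygon.

Consider the rectangle centered at $p$ with half-height $\gamma b/8$ in direction $e$ and half-width $b/2$. For small $\varepsilon$, the strand of $\Gamma$ near $p$ crosses it from bottom to top, staying within $b/4$ of its axis. By the single-crossing rule applied to the horizontal chords, no other part of $\Gamma$ meets the rectangle. One side of the strand is therefore enclosed by $\Gamma$, and we can take $A=\gamma b^2/16$. ∎

**Proof of Corollary 1.** Twins for $c$ have the same pair $(Q_i^c,Q_i^*)$, which the hypothesis excludes. So every campaign is consistent, and each party has several optimal issues at only finitely many values of its own share.

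Consider an equilibrium outcome. If at least two parties have several optimal issues there, two shares lie in finite sets, and they determine the outcome. If no party does, the outcome comes from one of finitely many single-issue profiles. If exactly one party does, the others use single issues, and by (2) this party is indifferent between its optimal single-issue investments. That case is excluded. Hence $\mathcal E$ is finite and Theorem 1 applies. ∎

### A.2 Proofs from Section 4

**Proof of Lemma 4.** Define
$$\Psi(X,Y,Z,T)=\bigl(T+\sigma X,\ T+\sigma Y,\ T+\sigma Z,\ T-\sigma(X+Y+Z)\bigr).$$
Let $b_c\in\mathbb R^4$ have entry $5/8$ in position $c$ and $1/8$ elsewhere. For $c\le3$, create one issue for each step of $f_c$, with rank vector $b_c+\Psi(f)$, where $f$ is the value on that step. For party 4, create one issue with rank vector $b_4$.

Use one voter, or any number of identical voters after rescaling. Let $B$ be the desired initial share vector. Give issue $0$ baseline salience one and quality vector $B$. For every other issue, $Q_i-B/4$ is positive when $\sigma$ is small, and we set
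$$\rho_i=(Q_i-B/4)^*,\qquad q_i=(Q_i-B/4)/\rho_i .$$
This gives the desired ranks for all issues $i\neq0$, and these form the fixed matrix $Q$. The vector $Q_0=B/4$ for unspent money is determined by the starting point.

Near the cube, the score $Q_i^c-r_cQ_i^*$ of party $c$ equals $3/8+O(\sigma)$ on its own issues, $-1/8+O(\sigma)$ on other parties' issues, and $O(\sigma)$ on issue $0$. So only its own issues can be optimal. Write $x_c$ for the $c$-th coordinate of $(x,y,z)$. By (5), the score of the issue above a threshold $\theta$ minus that of the issue below it is
$$\sigma(J^c-x_cJ^T)=\sigma\eta(x_c-\theta).$$
Thus the optimal issues are exactly those whose closed step contains $x_c$.

Since $\sum_cb_c=\Psi(0,0,0,1)$, the total rank vector is $\Psi(F)$. Equation (1) becomes the switching system with its speed multiplied by $4/P^*$. ∎

**Proof of Lemma 5.** Split the given path into finitely many pieces, each inside a small ball. Choose the balls so that each meets at most three walls, and all $\varepsilon$-paths in it move across each of these walls in a fixed direction at a speed bounded below.

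Consider two $\varepsilon$-paths in such a ball. While they are in the same cell and more than $\varepsilon$ from the walls, they follow the same contracting field, so their distance $d$ does not grow. Otherwise, both are within $d+\varepsilon$ of some wall. After time $O(d+\varepsilon)$, both are more than $\varepsilon$ beyond it, and they do not return to it within this ball. Meanwhile their distance grows by $O(d+\varepsilon)$.

There are at most three such episodes per ball, so induction over the pieces gives the bound. Comparing with the given path shows, in the same induction, that nearby $\varepsilon$-paths remain in the balls. ∎

**Proof of Theorem 2.** Subtract $(0,0,0,\eta)$ from each $f_c^0$ on the positive half-line. This gives a switching system. The map $\psi^6$ sends a suitable small closed elliptical disc around $(8,4)$ into its interior. By continuity, so does the new return map when $\eta$ is small. By Lemma 5, there is $\varepsilon'>0$ such that every $\varepsilon'$-path from this disc makes a lap and returns to the disc. Lemma 4, with starting point $A_0$, proves the parliamentary case.

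In the presidential case, all winning probabilities near the cube are $1/4+O(\sigma)$, and the coordinates of $d_i$ sum to zero. Hence, for a linear combination $d$ of the vectors $d_i$,
$$\frac{\nabla u^c\cdot d}{\kappa u^c}=d^c+O(\sigma|d|).$$
Each party therefore still prefers its own issues. For the two issues of a party $c\le3$, the difference $d$ has size $O(\sigma)$, so the normalized score difference is $\sigma\eta x_c+O(\sigma^2)$. A campaign with error $\varepsilon$ is thus an $O(\sigma+\varepsilon/\sigma)$-path. Choose $\sigma$ and then $\varepsilon$ small enough. ∎

**Proof of Lemma 6.** Let $k$ be the number of rules. Each rule acts on the rectangle in which the front value lies in $[2b\beta,(2b+1)\beta]$ and the back value lies in $[0,1]$. These rectangles have disjoint $x$-projections.

A push acts on a stack value by $v\mapsto\beta(2b+v)$, and a pop is its inverse. Both coding formulas have determinant one as functions of $(v_{\mathsf R},v_{\mathsf L})$. So each rule is a rational affine map with determinant $\beta$ that preserves tails.

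Distinct rules leading to the same $(q',d')$ push distinct strings on the new back. Read from the top, neither string is a prefix of the other. Hence the images of the rectangles have disjoint $y$-projections.

We now extend these $k$ affine maps to a single map $\Phi$. First apply $\operatorname{diag}(1,\beta)$. The remaining linear part of each rule lies in $SL_2(\mathbb Q)$, so it factors into four shears, applied in the order vertical, horizontal, vertical, horizontal. On compact convex sets with disjoint $x$-projections, any affine vertical shears extend to one continuous shear $(x,y)\mapsto(x,y+f(x))$, with $f$ piecewise linear and at most $2k$ breakpoints. The same holds horizontally.

Apply the four factors simultaneously in this way, choosing their constant terms as follows. In the first stage, separate the $y$-projections. In the second, separate the $x$-projections. In the third, give each set its final $y$-coordinate, which again separates the $y$-projections. In the fourth, give each set its final $x$-coordinate. This defines $\Phi$ and proves part 1. Each stage is a composition of translations and at most $2k$ elementary maps with $e^\pm=0$. Passing to $\Phi_\delta$ only multiplies the translations by $\delta$.

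A projective map fixing the origin has the form $v\mapsto Av/(1+\ell\cdot v)$. It is a composition of two elementary maps for the denominator, four linear shears, and $\operatorname{diag}(1,\det A)$. Apply this to $M^{-1}$ and $M'^{-1}$. Conjugation by a positive rational diagonal matrix preserves translations and each type of elementary map. So the three diagonal factors in $M'^{-1}\Phi_\delta M^{-1}$ can be collected, and they cancel. At most $8k+12$ elementary maps remain. Inserting identities to make the types alternate gives $K=16k+24$. ∎

**Proof of Lemma 7.** All constants in $O(\eta)$ depend only on $K$. A *column* is a region cut out by the $x$-walls and $y$-walls, and a *slab* lies between consecutive $z$-walls. The $L$ slabs in $[1,1+L\eta]$ are the *program slabs*. The hexagon passes height one upward at $o=(6,5)$ and downward at $(-\frac{15}2,-\frac72)$. Except at $A_0$, it meets the walls one at a time, transversally.

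*Step 1: Motion within a column.* The vertical speed $\nu=F^Z-zF^T$ does not depend on $g$. By (5), it is continuous in $z$ within a column. Where $\nu\ne0$, differentiation along a path gives
$$\frac{d}{dz}\,\frac{(x,y)}{\nu}=\frac{(F^X,F^Y)}{\nu^2}. \tag{7}$$
So passage between two heights within a column is a scaling followed by a translation. The scale is positive and independent of $g$. The translation is affine in the values of $g$, with rational coefficients. In particular, one slab can steer a given rational point straight to any other rational point of the same column.

*Step 2: Crossing two walls at once.* Let $\zeta$ be the height separating two program slabs, and let $(\theta,p)$ be $(\frac{11}2,4)$ or $(\frac{13}2,12)$. We send a reference path through $(\theta,5,\zeta)$ and compute the effect on nearby paths.

Use homogeneous coordinates, with $(x,y,z)=(X,Y,Z)/T$. Motion in a cell is then the projection of straight motion in direction $F$. Define the linear forms
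$$\xi=X-\theta T,\qquad \upsilon=Y-5T,\qquad n=Z-\zeta T .$$
For either of the two slabs, let $U$ be the value of $F$ in the incoming column. The control sets $a=\xi(U)$ and $b=\upsilon(U)$ freely, and separately in each slab. We require $0<|a|\le1$ and $|b|\le1$, with $a$ pointing toward the wall in both slabs. Crossing the $x$-wall adds
$$J=-\operatorname{sgn}(a)\,\eta\,(\theta,5,p,1)$$
to $F$, and $\xi(J)=\upsilon(J)=0$. The numbers $\nu=n(U)$ and $\nu'=n(U+J)$ are the same for both slabs. They are $7+O(\eta)$, and they differ because $p\ne\zeta$. The point $(\theta,5,\zeta)$ is therefore transversal.

Extend the incoming and outgoing segments of a nearby path to $n=0$, obtaining vectors $v$ and $v'$. The sign of $\xi(v)$ determines the slab in which the path crosses the $x$-wall. Using $U,a,b$ for that slab, the crossing is at $v-\xi(v)U/a$, and the path continues in direction $U+J$. In both cases,
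$$v'=v+\frac{\xi(v)}a\Bigl(\frac\nu{\nu'}(U+J)-U\Bigr).$$
In coordinates, this is
$$(\xi,\upsilon,T)\mapsto\Bigl(\frac\nu{\nu'}\xi,\ \ \upsilon+\Bigl(\frac\nu{\nu'}-1\Bigr)\frac ba\,\xi,\ \ T+\frac{\eta\,(pU^T-U^Z)}{\nu'|a|}\,\xi\Bigr). \tag{8}$$
The quantity $pU^T-U^Z=p-8+O(\eta)$ does not depend on the control. It is positive at $\theta=\frac{13}2$ and negative at $\theta=\frac{11}2$.

*Step 3: One elementary map.* Start a reference path at $o$. Send it across $x=\frac{13}2$ and back, then across $x=\frac{11}2$ and back, and return it to $o$. Each crossing uses two slabs as in Step 2, and five connecting slabs steer as in Step 1. This *block* has 13 slabs. Its reference path stays within $\frac12+O(\eta)$ of $o$ and meets no other $x$-wall or $y$-wall.

In coordinates centered on the reference path, the block is a composition of scalings and four maps (8). All of these preserve the sign of $\xi$. So the block has the form
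$$(\xi,\upsilon,T)\mapsto(\alpha_1\xi,\ \alpha_2(\upsilon+s^\pm\xi),\ T+e^\pm\xi),$$
where
$$e^\pm=\sum_{m=1}^4\frac{c_m^\pm}{|a_m^\pm|},\qquad s^\pm=\sum_{m=1}^4d_m^\pm\frac{b_m^\pm}{a_m^\pm}.$$
Here $a_m^\pm,b_m^\pm$ belong to the slab used at crossing $m$ by paths with sign $\pm$. The numbers $\alpha_1,\alpha_2,c_m^\pm,d_m^\pm$ are rational and independent of the control. They satisfy
$$\alpha_1,\alpha_2=1+O(\eta),\qquad d_m^\pm\ne0,\qquad c_1^\pm,c_2^\pm>0>c_3^\pm,c_4^\pm .$$

Because the $c_m^\pm$ have both signs, any rational $e^\pm$ is attained with rational $|a_m^\pm|$ that are all as small as we wish. Any rational $s^\pm$ is then attained by taking $b_1^\pm=s^\pm a_1^\pm/d_1^\pm$ and setting the other $b_m^\pm$ to zero. For small enough $|a_1^\pm|$, this respects $|b_1^\pm|\le1$.

Thus, near $o$, a block implements any elementary map of the first type, followed by a fixed positive diagonal map. The walls $y=\frac{11}2$ and $y=\frac92$ give the second type in the same way.

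*Step 4: A word.* Consider the path from $A_0$, taken as the limit from $x<8$. It reaches height one at $o+O(\eta)$. Use the first program slab to steer it to $o$. Let $M$ be the resulting map from height $0$ to height $1+\eta$, in coordinates centered at $A_0$ and $o$. It is a composition of central projections, so it is a rational projective map.

Use the remaining $14K+1$ slabs for $K$ blocks and for $K+1$ small translations, placed before, between and after the blocks. Moving all fixed diagonal factors to the left only reparametrizes the elementary maps and translations. So these slabs can implement $\Lambda\mathcal W$, where $\Lambda=I+O(\eta)$ is rational, diagonal and independent of $\mathcal W$. Once the elementary maps are fixed, this holds on a fixed neighborhood of $o$ for all sufficiently small translations. We take the translations performed by the slabs to have size at most $\eta$.

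*Step 5: Closing the lap.* The descending path also crosses the program slabs, and we must cancel their effect on it.

Let $g_m$ be the control in program slab $m$, and let $D_m$ be the horizontal displacement of the ascending reference path in that slab. For a translation slab, use the path from $o$. The ascending vertical speed is $7+O(\eta)$, so
$$\eta g_m=7D_m+O(\eta).$$
In the descending column $\{x<0,\ y<0\}$, the vertical speed is $-9+O(\eta)$. The displacement there is therefore $\frac79D_m+O(\eta)$.

Each block returns to $o$. So $\sum_mD_m=O(\eta)$, and partial sums taken from the top have size at most $\frac12+O(\eta)$. A descending path near the hexagon consequently stays in its column and within distance 1 of the hexagon. Its net displacement through the program slabs is $O(\eta)$.

Define four points, none of which depends on $\mathcal W$:

- $B_1$ is where the path leaving the program slabs at $o$ reaches height 2.
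- $B_2=(2,7,3)$ lies on the hexagon.
- $B_3$ is where the path from $B_2$ descends to height 3.
- $B_4$ is the descending point at height 1 whose path leads to $A_0$.

All four are within $O(\eta)$ of the corresponding points of the hexagon. Choose the controls on $[2,\frac52]$ and $[\frac52,3]$ so that the ascent takes $B_1$ to $B_2$ and the descent takes $B_3$ to $B_4$.

By (7), these requirements form a rational $2\times2$ linear system in each horizontal coordinate, with right-hand side $O(\eta)$. As $\eta\to0$, its rows tend, up to nonzero factors, to the integrals of $(8-z)^{-2}$ and $(8+z)^{-2}$ over the two slabs:
$$\begin{pmatrix}1/66&1/55\\1/210&1/231\end{pmatrix}.$$
This matrix is invertible. So the required controls exist, are rational, and have size $O(\eta)$. In particular, they keep both paths in their columns.

Each of these two passages is now a scaling with a fixed ratio that sends a prescribed point to a prescribed point. Hence the map $M_2$ from the top of the program slabs back to height zero, centered at $o$ and $A_0$, does not depend on $\mathcal W$. It is a rational projective map fixing the origin. Put $M'=M_2\Lambda$. The whole lap is then $M'\mathcal WM$.

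As $\eta\to0$, the map $M$ tends to scaling by $7/8$, and $M'M$ tends to the hexagon's return map, whose Jacobian determinant is $2^{-18}$. For small $\eta$, both determinants are therefore positive, and their product is at most $2^{-17}$. ∎
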